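# Additive Quantized Bandits with Optimal Misspecification Cost in Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual quantization (RQ) lets a contextual bandit cover $b^\ell$ cells with only $\ell b$ local models. Tavory et al. (2026) bound the limiting regret rate of such a bandit by twice the error of its level-by-level fit, provided that this fit converges. We give an algorithm that needs no convergence hypothesis and has regret $(2+\eta)\Delta_\ell T+\tilde O(\sqrt T)$. Here $\Delta_\ell$ is the mean absolute error of the best joint additive model, and $\eta>0$ is arbitrary. The bound holds at all depths simultaneously, with a clipped link and unbounded weights. Memory is polynomial in the model size, $1/\eta$ and $\log T$. We also prove that the factor 2 is optimal and that, for small $\eta$ and this much memory, the factor $b^{\ell/2}$ in our $\sqrt T$ term is necessary. The algorithm saves memory but does not run in polynomial time.

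## 1 Introduction

A contextual bandit that runs for a long time may be unable to keep its history. It must then summarize the rewards in a small model, which will be somewhat wrong. We ask how much that error costs.

Tavory et al. (2026) study additive models over RQ codes of depth $\ell$, with $b$ centroids per level. Their main theorem states that $\limsup R(T)/T\le2\bar\Delta_\ell$, where $\bar\Delta_\ell$ is the error of the limiting level-by-level fit. It gives no convergence rate. It also assumes three properties of the base learner, and the authors note that a rigorous verification under adaptive sampling is open.

Moreover, $\bar\Delta_\ell$ can be much larger than the error $\Delta_\ell$ of the best additive model. Let two codes $k_1,k_2$ be uniform signs with correlation $1/2$, and let the mean reward be $1/2+k_2/4$. Then $\Delta_2=0$. Fitting the levels in order under the context distribution leaves an error of $|k_2/16-k_1/8|\ge1/16$ everywhere.

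General-purpose methods do have finite-time bounds, but they either store much more or amplify the error (Table 1). To our knowledge, none combines memory polynomial in the model size and $\log T$ with an $O(\Delta_\ell T)$ bias and a $\tilde O(\sqrt T)$ remainder for the linear RQ class.

**Our approach.** Multiplicative weights over a huge class can be stored as the list of its updates. That list is short if updates occur about as often as real mistakes. Reward noise destroys this property, so we remove the noise first. We partition contexts into regions on which the best model is nearly constant, and we average fresh rewards on one region at a time. The number of regions depends only polylogarithmically on the target accuracy, which is what gives the $\sqrt T$ rate. Where the clip may be active, the rewards have little variance and can be used directly.

**Contributions.**

1. *Regret.* We prove an unconditional finite-time bound with bias $(2+\eta)\Delta_\ell T$, for both scalar and linear local models (Theorem 1).
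2. *Depth adaptation.* A single run satisfies the bound at every depth, without knowing any $\Delta_\ell$.
3. *Lower bounds.* The factor 2 is optimal. For small $\eta$, so are the dependence $b^{\ell/2}$ and an exponent linear in the context dimension (Theorem 2).

**Table 1.** Guarantees for RQ models. "poly" means polynomial in the model size, precision, $1/\eta$ and $\log T$. The root-mean-square error $\varepsilon_2$ can be of order $\sqrt{\Delta_\ell}$ even when the clip is inactive.

| Method | Bias | Remainder | Memory |
|---|---|---|---|
| Tavory et al. (2026), conditional | $2\bar\Delta_\ell T$ | $o(T)$ | poly |
| Policy search (Agarwal et al., 2014) | $2\Delta_\ell T$ | $\mathrm{poly}\cdot\sqrt T$ | full history |
| One bandit per cell (scalar class) | $2\Delta_\ell T$ | $\mathrm{poly}\cdot\sqrt{b^\ell T}$ | $Kb^\ell$ counters |
| Online regression (Foster et al., 2020) | $O(\sqrt K\varepsilon_2T)$ | $\mathrm{poly}\cdot\sqrt T$ | poly |
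| **Theorem 1** | $(2+\eta)\Delta_\ell T$ | $\mathrm{poly}^{d+1}\sqrt{b^\ell T}$ | poly |

## 2 Method

**Setting.** Contexts $x_t$ are i.i.d. from an unknown law $P$. The learner picks $a_t\in[K]$ and sees $r_t\in\{0,1\}$ with mean $r^*(x_t,a_t)$. Regret is
$$R(T)=\sum_{t\le T}\big[\max_a r^*(x_t,a)-r_t\big].$$
A randomized policy $\pi$ has expected reward $V(\pi)$ and loss $L(\pi)=V^*-V(\pi)$, where $V^*=\mathbb E\max_ar^*(x,a)$. We take $b,K\ge2$ and $T\ge4$.

A frozen codebook gives each context codes $k_i$ and residuals $x^{(i)}=x^{(i-1)}-c^{(i)}_{k_i}$, with $x^{(0)}=x$ and $i\le\ell_{\max}$. There are two model classes.

- In the *linear class*, $x\in\mathbb R^d$. The feature vector $\phi_\ell(x)$ has $[x^{(i-1)};1]$ in block $(i,k_i)$ for each $i\le\ell$, and zeros elsewhere.
- In the *scalar class*, each of these blocks holds only the constant 1, and we set $d=0$.

These classes contain the predictors of all three variants of Tavory et al. The feature dimension is $p=\ell b(d+1)$. Once the codes are fixed, $\phi_\ell(x)$ lies in an affine subspace of dimension at most $d$.

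Memory is the number of bits carried between rounds. Features are formed from fixed-point contexts and centroids, so after rescaling they lie in $\mathcal D=\mathbb Z^p\cap[-2^\beta,2^\beta]^p$ for some $\beta\ge1$. The codes and $r^*$ may depend on the unrounded context. For $\eta\in(0,1]$, put
$$\Lambda=\ell_{\max}\,b\,(d+1)\,K\beta\log_2(T)/\eta .$$
From now on, poly denotes a bound $\Lambda^{O(1)}$ with an absolute exponent.

**Shadow learner.** The procedure $\mathrm{Shadow}(\ell,\rho)$ takes a depth and a guess $\rho$ for the model error. In each round it sees the context and either chooses the arm or defers to the active policy. Appendix B specifies its three stages.

1. Separate the context–arm pairs on which the clip is inactive from those with nearly deterministic rewards.
2. Among the former, discard arms that are worse under the best model.
3. Run multiplicative weights over policies, using rewards averaged over regions.

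The *full* version runs all three stages. The *short* version stops after the second.

**Promotion.** A shadow can fail, and its guess can be wrong. We therefore give each one a budget and test its output.

**Algorithm 1.** Start with any active policy. For $\tau=1,2,4,\dots$, run the following epoch.

1. Play the active policy for $\tau$ rounds. Its score $\hat V$ is its average reward.
2. For each $\ell\le\ell_{\max}$, each power of two $\rho\in[\tau^{-1/2},1]$, and each version, perform $\lceil60\log(\Lambda T)/\eta\rceil$ trials.
   - Run $\mathrm{Shadow}(\ell,\rho)$ for at most $\tau$ rounds.
   - If it returns a policy, play that policy for $\tau$ rounds and score it by its average reward.
   - Abort the trial as soon as the sum of $\hat V-r_t$ over its rounds exceeds $B\sqrt\tau$. The budget $B=\mathrm{poly}$ is set in Appendix C.
3. Make the highest-scoring policy of the epoch active.

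## 3 Analysis

### 3.1 Finite-time regret

**Definition 1** (Additive misspecification; Tavory et al., 2026). Let $\sigma$ clip its argument to $[0,1]$. Then
$$\Delta_\ell=\inf_{\theta_1,\dots,\theta_K\in\mathbb R^p}\mathbb E\max_a\big|r^*(x,a)-\sigma(\langle\theta_a,\phi_\ell(x)\rangle)\big| .$$
The offset $1/2$ in their link is absorbed by the intercepts.

**Theorem 1** (Finite-time regret). *There is an absolute constant $c$ such that Algorithm 1, run with $\eta/2$ in place of $\eta$, uses at most $\Lambda^c$ bits. With probability at least $1-1/T$, for all $t\le T$ and all $\ell\le\ell_{\max}$,*
$$R(t)\le(2+\eta)\Delta_\ell\,t+\Lambda^{c(d+1)}\sqrt{b^\ell T},\tag{1}$$
$$R(t)\le\Lambda^c\big(\Delta_\ell\,t+\sqrt T\big).\tag{2}$$

Bound (2) shows that a well-specified model incurs no exponential factor. Bound (1) yields the asymptotic statement of Tavory et al. with the joint optimum and without their hypotheses.

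**Corollary 1.** *For bounded real-valued contexts, there is an algorithm that uses $\mathrm{polylog}(t)$ bits at time $t$ and satisfies $\limsup R(t)/t\le2\Delta_{\ell_{\max}}$ almost surely.*

Both results are proved in Appendix C.

### 3.2 The shadow guarantee

Let $\mathrm{gap}(x,a)=\max_{a'}r^*(x,a')-r^*(x,a)$. The *cost* of a shadow is the sum of $\mathrm{gap}(x_t,a_t)$ over the rounds in which it chooses the arm.

**Proposition 1.** *The shadow uses poly bits. There are $C_0=\mathrm{poly}$ and $C_\ell=\Lambda^{O(d+1)}b^\ell$ with the following property. For every power of two $\rho\in[\Delta_\ell+1/T,1]$, each statement below holds with probability at least $\eta/20$.*

- *The full version ends within $C_\ell/\rho^2$ rounds, costs at most $C_0/\rho$, and returns $\pi$ with $L(\pi)\le2\Delta_\ell+2/T+\eta\rho$.*
- *The short version ends within $C_0/\rho^2$ rounds, costs at most $C_0/\rho$, and returns $\pi$ with $L(\pi)\le C_0\rho$.*

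The proof is in Appendix B. The factor $b^\ell$ enters the duration but not the cost, so all depths can share one budget.

### 3.3 Lower bounds

**Theorem 2.** *Let $K=2$, and fix $\ell$, $b$ and either model class.*

*(a) For every $\eta\in(0,1]$, every $T$ and every algorithm, there is an instance with*
$$\mathbb E R(T)\ge(2-\eta)\Delta_\ell T+\eta^2T/16-1 .$$

*(b) Let $q,S\ge1$ be integers, $N=b^\ell q^d$ and $Z=bq(\ell+dq)$. Suppose $0\le\eta\le1/(32Z^2)$ and $T\ge SN^3Z^4$. For every algorithm with $S$ bits, there is an instance with $\beta=O(\log T)$ and*
$$\mathbb E R(T)\ge(2+\eta)\Delta_\ell T+\frac{c_0}{Z^2}\sqrt{\frac{NT}{S}}-1,$$
*where $c_0>0$ is an absolute constant.*

The proof is in Appendix D. Part (a) rules out any factor below 2 with a remainder that is $o(T)$ uniformly over instances. Part (b) has three consequences.

- For the scalar class, take $q=1$. When $\eta\le1/(32b^2\ell^2)$ and $T$ is large, the remainder in (1) is optimal up to a poly factor among algorithms with poly memory.
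- For the linear class with $\ell,b,d$ fixed, take $q\asymp\eta^{-1/4}$. The coefficient of $\sqrt T$ is then $\Omega(\eta^{1-d/8}/\sqrt S)$, so the exponent in (1) must grow linearly in $d$.
- For $d\ge9$ and $\eta=0$, take $q$ to be a small power of $T$. Polylogarithmic memory then forces a remainder $T^{1/2+\Omega(1)}$, so the slack $\eta$ cannot be removed.

## 4 Related Work

**RQ bandits.** The model, the quantity $\Delta_\ell$, and the idea of promoting a shadow come from Tavory et al. (2026). Their shadow is passive and is judged by prediction error. Ours explores and is judged by reward, under a budget similar to that of conservative bandits (Wu et al., 2016).

**Misspecification and corruption.** A model's greedy policy loses at most twice the model's error. Agnostic methods (Auer et al., 2002; Agarwal et al., 2014) therefore attain the factor 2, but they keep either the history or one weight per policy. Regression-based methods measure misspecification in a uniform or squared sense (Foster and Rakhlin, 2020; Foster et al., 2020; Qin and Zhang, 2026). Corruption-robust linear bandits handle absolute error, with a multiplier that grows with the dimension (He et al., 2022; Liu et al., 2024). Maran and Szepesvári (2026) reduce the multiplier for kernel bandits under additional structural conditions.

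**Bounded memory.** Small-space algorithms for bandits and experts have regret polynomial in the number of alternatives (Liau et al., 2018; Peng and Rubinstein, 2023). For unstructured experts this is necessary (Srinivas et al., 2022). A $1/T$-cover of the linear class has size polynomial in $T$, so applying those algorithms to it does not give a $\sqrt T$ rate.

**Borrowed tools.** We use the following ideas and prove the forms we need.

- Multiplicative weights (Littlestone and Warmuth, 1994), updated rarely as in Hardt and Rothblum (2010), and sparsified as in Lipton and Young (1994).
- Prediction by a weighted median, as in Paes Leme et al. (2022).
- Freezing of unlikely arms (Allenberg et al., 2006; Lykouris et al., 2018) and layered elimination (Auer, 2002).
- The online coreset of Woodruff and Yasuda (2022), which underlies Lemma A.2.
- The memory–sample bound of Dagan and Shamir (2018), of which Lemma D.1 is a variant.

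The new steps are the separation of clipped from unclipped pairs, the region averaging that keeps the factor 2, and the reduction behind Theorem 2.

## 5 Conclusion

A learner with memory polynomial in the RQ model size and $\log T$ can come arbitrarily close to the best possible cost of misspecification, at a $\sqrt T$ rate. Small memory shows up in the coefficient of $\sqrt T$, which must reflect all $b^\ell$ cells when the factor is close to 2.

## 6 Limitations

The results concern a new algorithm and do not settle whether misspecified Thompson sampling converges. The algorithm performs poly many exhaustive searches over an exponentially large set. Its exponents are large, and its memory grows polylogarithmically in $T$, so we make no claim of practicality. Theorem 2(b) requires small $\eta$, and the best remainder for constant $\eta$ remains open.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire (2014). Taming the monster. ICML.
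- Allenberg, Auer, Györfi, Ottucsák (2006). Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Dagan, Shamir (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.
- Foster, Gentile, Mohri, Zimmert (2020). Adapting to misspecification in contextual bandits. arXiv:2107.05745.
- Foster, Rakhlin (2020). Beyond UCB. ICML.
- Hardt, Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. arXiv:2205.06811.
- Liau, Price, Song, Yang (2018). Stochastic multi-armed bandits in constant space. AISTATS.
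- Lipton, Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. STOC.
- Littlestone, Warmuth (1994). The weighted majority algorithm. Inf. Comput.
- Liu, Tajdini, Wagenmaker, Wei (2024). Corruption-robust linear bandits. arXiv:2410.07533.
- Lykouris, Sridharan, Tardos (2018). Small-loss bounds for online learning with partial information. COLT.
- Maran, Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Paes Leme, Podimata, Schneider (2022). Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.
- Peng, Rubinstein (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
- Qin, Zhang (2026). Taming the monster every context. arXiv:2602.09456.
- Srinivas, Woodruff, Xu, Zhou (2022). Memory bounds for the experts problem. arXiv:2204.09837.
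- Tavory, Touitou, Sarig, Cheng, Guy (2026). Bandits via additive quantized representations. arXiv:2610.02440.
- Woodruff, Yasuda (2022). High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.
- Wu, Shariff, Lattimore, Szepesvári (2016). Conservative bandits. ICML.

## Appendix A: Tools

Fix $\ell$ and a power of two $\rho\in[\Delta_\ell+1/T,1]$. Every set that the shadow builds is a subset of $\mathcal D$. We write $x$ for $\phi_\ell(x)$ in inner products and set membership, and put $f_\theta(x)=\sigma(\langle\theta,x\rangle)$.

**Lemma A.1** (Cover). *There is a set $\Theta\ni0$ of rational vectors of poly bits such that every $f_\theta$ is within $1/T$, uniformly on $\mathcal D$, of some $f_{\theta'}$ with $\theta'\in\Theta$.*

*Proof.* Cut the line at $0,1/T,\dots,1$. For every $x\in\mathcal D$, require $\langle\theta',x\rangle$ to lie in a closed piece containing $\langle\theta,x\rangle$. These constraints define a nonempty polyhedron with integer data bounded by $T2^\beta$. Cramer's rule on a minimal face gives a point whose numerators and denominators are at most $p!\,(T2^\beta)^p$ in absolute value. Let $\Theta$ consist of all vectors with this bound. ∎

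Fix a best $\theta^*\in\Theta^K$. Write $f^*_a=f_{\theta^*_a}$ and
$$e(x)=\max_a|r^*(x,a)-f^*_a(x)|,\qquad\delta=\mathbb E\,e\le\Delta_\ell+1/T\le\rho .$$

The procedure $\mathrm{Chart}(X,m)$ watches $\lfloor m\rfloor$ contexts while deferring. It keeps a list $x_1,\dots,x_j$, and appends a context if it lies in $X$ but outside the ellipsoid $\{\sum_i\alpha_ix_i:\|\alpha\|_2\le1\}$. Let $\Phi$ have the final list as its columns, and put $\alpha(x)=\Phi^+x$. The chart's *box* is $\{x:\Phi\alpha(x)=x,\ \|\alpha(x)\|_\infty\le1\}$.

**Lemma A.2** (Charts). *The list has length at most $n=\mathrm{poly}$, and $\mathbb E\,P(X\setminus\mathrm{box})\le n/m$. Every linear function $h$ satisfies $h(x)=\sum_i\alpha_i(x)h(x_i)$ on the box.*

*Proof.* The product of the nonzero eigenvalues of $\Phi\Phi^\top$ is a sum of principal minors. It is therefore an integer in $[1,(jp4^\beta)^p]$. An insertion that preserves the rank multiplies it by $1+x^\top(\Phi\Phi^\top)^+x>2$. The rank rises at most $p$ times, so $j\le p+p^2\log_2(jp4^\beta)$. Hence $j\le n=\mathrm{poly}$.

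The probability of an insertion at a given step is the expected mass of $X$ outside the current ellipsoid. These probabilities are nonincreasing and sum to at most $n$, so the one at step $\lfloor m\rfloor+1$ is at most $n/m$. The box contains the ellipsoid. The last claim follows by linearity. ∎

Next let $\Xi$ be $\Theta$ or $\Theta^K$, and let $\mathcal Q$ be a finite family of *tests* $q:\Xi\to[0,1]$. *Hedge* with rate $\lambda\le1$ receives pairs $(q_t,g_t)$ with $g_t\in\{-1,0,1\}$ and stores only those with $g_t\ne0$. The stored pairs determine the distribution
$$w_t(\theta)\propto\exp\Big(\lambda\sum_{s<t}g_sq_s(\theta)\Big).$$
A *$\xi$-committee* is a multiset in $\Xi$ on which the average of every test $q$ is within $\xi$ of $w_t(q)=\mathbb E_{w_t}q$.

Choose an integer $H=\mathrm{poly}$ exceeding $\log|\Theta^K|$, $\log(100KT)$, and $\log(4|\mathcal Q|)$ for both test families used below.

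**Lemma A.3** (Hedge). *A $\xi$-committee of size $\lceil H/\xi^2\rceil$ exists. For every $\theta\in\Xi$,*
$$\sum_tg_t\big(q_t(\theta)-w_t(q_t)\big)\le H/\lambda+\lambda\,\#\{t:g_t\ne0\}.$$

*Proof.* Independent draws from $w_t$ form a committee with positive probability, by Hoeffding's inequality and a union bound. Since $e^y\le1+y+y^2$ for $|y|\le1$, step $t$ raises the logarithm of the total weight by at most $\lambda g_tw_t(q_t)+\lambda^2g_t^2$. That logarithm starts below $H$ and ends at or above $\lambda\sum_tg_tq_t(\theta)$. ∎

Committees are found by exhaustive search after each stored pair.

## Appendix B: Proof of Proposition 1

We analyze the shadow with unlimited storage and bound its use by Markov's inequality. The actual shadow gives up if it exceeds that bound or if a search has no solution. Put $W=64H\lceil\log_2T+3\rceil$.

### B.1 Stage 1: locating the clip

**Lemma B.1.** *In $\mathrm{poly}/\rho$ rounds, Stage 1 marks each arm at each $x\in\mathcal D$ as linear, low or high. With probability at least $0.97$, it uses poly bits, $\langle\theta^*_a,x\rangle\in[0,1]$ whenever $a$ is linear at $x$, and*
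$$\varepsilon(x)=\sum_{a\text{ low}}r^*(x,a)+\sum_{a\text{ high}}(1-r^*(x,a))$$
*has mean at most $\mathrm{poly}\cdot\rho$.*

*Proof.* Treat the arms in turn and drop the index $a$. Put $v(y)=\min(y,1-y)$ and $\lambda=1/(256000Kn^2W^2)$. Start with $X=\mathcal D$, and run one iteration for each $\mu=1,\frac12,\dots$ with $\mu\ge\rho/\lambda$. We maintain
$$\mathbb E[v(f^*)1_X]\le\mu .\tag{3}$$
In this proof, expectations include the randomness of the algorithm.

*Regression.* Run Hedge on $\Theta$ for $m=\lceil H/(\lambda^2\mu)\rceil$ rounds. Let $\hat f_t(x)$ be the lower median of the predictions of a $\frac18$-committee. If $x_t\notin X$, defer and set $g_t=0$. Otherwise pull the arm, draw $y_t\sim\mathrm{Bernoulli}(\hat f_t(x_t))$, and use
$$g_t=r_t-y_t,\qquad q_t(\theta)=\tfrac12\big(1+\mathrm{sgn}(f_\theta(x_t)-\hat f_t(x_t))\big).$$
These tests are indexed by $\mathcal D\times\Theta$.

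The committee average of $q_t$ lies in $[\frac14,\frac34]$, so $w_t(q_t)\in[\frac18,\frac78]$. Given the past and $x_t\in X$, it follows that
$$\mathbb E\big[g_t(q_t(\theta^*)-w_t(q_t))\big]\ge\tfrac18|f^*-\hat f_t|-e,$$
$$\Pr[g_t\ne0]=r^*+\hat f_t-2r^*\hat f_t\le2v(f^*)+e+|f^*-\hat f_t| .$$

Let $\hat f$ be $\hat f_t$ at a uniformly random step, and let $E=\mathbb E[|f^*-\hat f|1_X]$. Lemma A.3, together with (3) and $\rho\le\lambda\mu$, gives
$$E/8-\lambda\mu\le\lambda\mu+\lambda(3\mu+E).$$
Hence $E\le80\lambda\mu$. The expected number of stored pairs is at most $m(3\mu+E)=\mathrm{poly}$.

*Certification.* Split $\{x\in X:v(\hat f(x))\ge\mu/8\}$ into at most $W$ strata. A stratum is specified by the first committee member $\theta$ attaining the median and by the power of two $\nu$ with $\nu\le v(\hat f)<2\nu$. Run Chart on each stratum with parameter $16nW\nu/\mu$. Mark the part of the stratum inside the box as linear, and remove it from $X$.

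The uncovered part of a stratum contributes at most $2\nu\cdot\mu/(16W\nu)$ to $\mathbb E[v(\hat f)1_X]$. The new $X$ therefore satisfies
$$\mathbb E[v(f^*)1_X]\le80\lambda\mu+\mu/8+\mu/8\le\mu/2,$$
which is (3) for the next iteration.

Call a chart *wrong* if it sees a context in its stratum with $|f^*-\hat f|>\nu/(2n)$. By Markov's inequality and a union bound, an iteration has a wrong chart with probability at most $32n^2WE/\mu\le2560n^2W\lambda$. There are at most $KW$ iterations over all arms, so the total probability is at most $0.01$.

If a chart is not wrong, then $f_\theta$ and $f^*$ both lie in $(0,1)$ at its listed points. Hence $|\langle\theta-\theta^*,x_i\rangle|\le\nu/(2n)$ for each $i$, and $|\langle\theta-\theta^*,x\rangle|\le\nu/2$ on the box. On the stratum, $\langle\theta,x\rangle\in[\nu,1-\nu]$. So $\langle\theta^*,x\rangle\in[0,1]$ at every point marked linear.

*Labels.* On the final $X$, mark the arm high if the last $\hat f$ is at least $1/2$, and low otherwise. Its contribution to $\varepsilon$ is at most $e+2|f^*-\hat f|+v(f^*)$. Over $X$ this has expectation at most $2\mu\le4\rho/\lambda$, where $\mu$ is the last value used. If $\rho>\lambda$, there are no iterations. We then mark the arm low everywhere, and the bound $4\rho/\lambda$ is trivial.

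Applying Markov's inequality to the mean of $\varepsilon$ and to the storage completes the proof. ∎

### B.2 Stage 2: eliminating linear arms

Let $Y$ be the set of $x$ with no high arm and at least one linear arm. A *best linear arm* at $x$ is one that maximizes $f_a^*(x)$ among the linear arms.

**Lemma B.2.** *Suppose Stage 1 succeeded. With probability at least $0.96$, Stage 2 takes $\mathrm{poly}/\rho^2$ rounds, costs $\mathrm{poly}/\rho$, and assigns to each $x\in Y$ a power of two $s(x)\in[\rho,1]$ and a set $\mathcal A(x)$ of linear arms such that:*

1. *$\mathcal A(x)$ contains every best linear arm;*
2. *$|f^*_a(x)-f^*_{a'}(x)|\le4s(x)$ for $a,a'\in\mathcal A(x)$;*
3. *$\mathbb E[s1_Y]\le\mathrm{poly}\cdot\rho$.*

*Proof.* We go through the scales $u=1,\frac12,\dots,\rho$, keeping a live set $Y_u$, arm sets $\mathcal A(x)$, and estimates $\hat\theta_a$. The invariant on $Y_u$ is that items 1 and 2 hold with $s=u$, and that $|\langle\hat\theta_a-\theta_a^*,x\rangle|\le u$ for $a\in\mathcal A(x)$. It holds at $u=1$ with $Y_1=Y$, all linear arms, and $\hat\theta_a=0$.

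*Regression.* For $u>\rho$ and each $a$, let $X_a=\{x\in Y_u:a\in\mathcal A(x)\}$. For $m=\lceil4H/(u\rho)\rceil$ rounds, pull $a$ on $X_a$ and defer elsewhere. Replace $\hat\theta_a$ by the least-squares fit among those $\theta\in\Theta$ that satisfy
$$\langle\theta,x\rangle\in[0,1]\quad\text{and}\quad|\langle\theta-\hat\theta_a,x\rangle|\le u\qquad\text{for all }x\in X_a.$$
This requires storing only the integer sums $\sum xx^\top$ and $\sum rx$. By the invariant, $\theta_a^*$ is feasible.

For a feasible $\theta$, put $h=\langle\theta-\theta_a^*,x\rangle1_{X_a}$, so that $|h|\le2u$. Let $D$ be its excess squared loss over $\theta^*_a$ in one round, with $D=0$ off $X_a$. Then
$$|D|\le1,\qquad\mathbb ED\ge\mathbb Eh^2-4u\rho,\qquad\mathbb ED^2\le4\,\mathbb Eh^2.$$
Consequently $\mathbb E\exp(-D/8)\le1-\mathbb Eh^2/16+u\rho/2$. If $\mathbb Eh^2\ge16u\rho$, then $\theta$ does at least as well as $\theta^*_a$ on the sample with probability at most $\exp(-mu\rho/2)\le\exp(-2H)$. A union bound over $\Theta$, arms and scales shows that every fit has $\mathbb Eh^2\le16u\rho$, except with probability $0.01$.

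*Certification.* Run $\mathrm{Chart}(X_a,u/(J\rho))$ with $J=6400n^2KW$. The fit satisfies $P(|h|>u/(2n))\le64n^2\rho/u$, so this chart sees such a context with probability at most $64n^2/J$. The total over all charts is at most $0.01$. Otherwise $|h|\le u/2$ on each box.

Let $Y_{u/2}$ consist of those $x\in Y_u$ that lie in the box of every $a\in\mathcal A(x)$. At such $x$, keep the arms whose new estimate is within $u$ of the largest estimate in $\mathcal A(x)$. Every best linear arm survives, and every survivor is within $2u$ of the best. This restores the invariant.

The other points of $Y_u$ keep their arm sets and receive $s(x)=u$. The points of $Y_\rho$ receive $s(x)=\rho$. By Lemma A.2, the mean of $s1_Y$ has expectation at most $\rho+WKnJ\rho$.

*Cost.* On $Y$, an optimal arm is either linear or low. A pull at scale $u$ therefore has gap at most $4u+2e+\varepsilon$. Up to the first failure, each regression has expected cost at most $m(4u+\mathrm{poly}\cdot\rho)=\mathrm{poly}/\rho$. Two applications of Markov's inequality finish the proof. ∎

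Condition on the success of both stages. Fix $M=\mathrm{poly}$, with $M\ge100$, such that $\mathbb E\varepsilon\le M\rho$ and $\mathbb E[s1_Y]\le M\rho$. For $x\in Y$ and $a\in\mathcal A(x)$,
$$\mathrm{gap}(x,a)\le\psi(x):=4s(x)+2e(x)+\varepsilon(x),\qquad\mathbb E[\psi1_Y]\le7M\rho.\tag{4}$$

The short version returns the policy that plays a high arm if there is one, an arm of $\mathcal A(x)$ on $Y$, and any arm elsewhere. Off $Y$ its gap is at most $\varepsilon$, so its loss is at most $7M\rho$. This proves Proposition 1 for the short version.

### B.3 Stage 3: learning a policy

Let $\kappa$ be the reciprocal of an integer, with $\kappa\asymp\eta/(KM)$ and a sufficiently small implied constant.

**Policies.** At $x\in Y$, allow the arms of $\mathcal A(x)$ and the low arms. Elsewhere allow all arms. For $\theta\in\Theta^K$, let $\pi_\theta(x)$ be the first allowed arm that maximizes $\langle\theta_a,x\rangle$. By Lemma B.2, $\pi^*=\pi_{\theta^*}$ maximizes $f_a^*(x)$ over all arms.

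We run Hedge on $\Theta^K$ with rate $\kappa^2$ and tests $1[\pi_\theta(x)=a]$. At each step, $\hat w_a(x)$ denotes the fraction of a $\kappa^2$-committee that votes for $a$.

**Regions.** Before starting Hedge, for each scale $u$ and each pair $a<a'$, run Chart on
$$\{x\in Y:s(x)=u,\ a,a'\in\mathcal A(x)\}$$
with parameter $nK^2W/(\kappa\rho)$. Call $x$ *bad* if it lies in one of these sets but outside the corresponding box. With probability at least $0.99$, $P(\text{bad})\le100\kappa\rho$. Condition on this event.

The marks, $s$, $\mathcal A$, the boxes and the current votes are all determined by the signs of poly many affine functions of the features. Add the functions $\alpha_i(x)-j\kappa/n$, for integers $|j|\le n/\kappa$, from each of the new charts. A *region* is a class of points on which all these functions have the same signs.

Any $F$ affine functions on $\mathbb R^d$ have at most $(2F+1)^d$ sign patterns. The features lie on $b^\ell$ affine subspaces of dimension at most $d$. Hence at most $N_\ell=b^\ell\Lambda^{O(d)}$ regions have positive mass.

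Suppose $a$ is a best linear arm at some point $x'$ of a region $A\subseteq Y$. Then for all $x\in A$,
$$f^*_a(x)\ge\max_{a'\text{ linear}}f^*_{a'}(x)-4\kappa s(x)-1[x\text{ bad}].\tag{5}$$
To see this, assume that $A$ is not bad and take $a'\in\mathcal A(x)\setminus\{a\}$. The linear function $h=\langle\theta^*_{a'}-\theta^*_a,\cdot\rangle$ has absolute value at most $4s(x)$ at the listed points of the relevant chart. Each chart coordinate varies by at most $\kappa/n$ on $A$. Thus $h(x)\le h(x')+4\kappa s(x)\le4\kappa s(x)$.

For a region $A\subseteq Y$ and $a\in\mathcal A$, put
$$\bar r_A(a)=\mathbb E[r^*(x,a)\mid A],\qquad\gamma_A(a)=\max_{a'\in\mathcal A}\bar r_A(a')-\bar r_A(a).$$
By (4), $\gamma_A(a)\le\mathbb E[\psi\mid A]$.

**Zones.** At step $t$ we define a policy $\pi_t$, a baseline $G_0$ and gains $G$. Let $A$ be the region of $x$. Each region lies in one of three zones.

- *High zone: some arm is high.* The policy follows the votes, except that every vote below $\kappa$ is moved to the first high arm $a_0$. Set $G_0=1$ and $G(x,a)=-(1-r^*(x,a))\,1[\hat w_a\ge\kappa]$.
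- *Direct zone: no arm is high, and the low arms have total vote at least $\kappa$.* The policy follows the votes. Set $G_0=0$ and $G(x,a)=r^*(x,a)$.
- *Probe zone: all other points, which lie in $Y$.* The votes of low arms are moved to the first arm $a_0$ of $\mathcal A(x)$. Set $G_0=\max_{a\in\mathcal A}\bar r_A(a)$. The gain is $-\gamma_A(a)$ for $a\in\mathcal A(x)$, is $r^*(x,a)$ for low $a$, and is zero otherwise.

**Lemma B.3.** *At every step,*
$$\mathbb E[G_0+G(x,\pi^*(x))]\ge V^*-2\delta-5\kappa M\rho,\tag{6}$$
$$\mathbb E\Big[G_0+\sum_a\hat w_aG(x,a)\Big]\le V(\pi_t)+8K\kappa M\rho,\tag{7}$$
$$\mathbb E\sum_a|G(x,a)|\le(K/\kappa)\big(L(\pi_t)+8M\rho\big).\tag{8}$$

*Proof of (6).* In the high and direct zones,
$$G_0+G(x,\pi^*)\ge r^*(x,\pi^*)\ge\max_ar^*(x,a)-2e(x).$$
In a probe region $A$, let $a^-$ minimize $\bar r_A$ among the arms that are best linear somewhere in $A$. At every $x\in A$,
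$$G_0+G(x,\pi^*)\ge\bar r_A(a^-)+1[\pi^*(x)\text{ low}]\,r^*(x,\pi^*).$$
The right side has the same mean over $A$ as $r^*(x,a^-)+1[\pi^*(x)\text{ low}]\,r^*(x,\pi^*)$, in which both terms are nonnegative.

If $\pi^*(x)$ is low, the second term is at least $\max_ar^*-2e$. Otherwise a linear arm maximizes $f^*$, and by (5) the first term is at least $\max_ar^*-2e-4\kappa s-1[\text{bad}]$. Taking expectations gives (6).

*Proof of (7).* Consider the quantity inside the expectation. In the direct zone it equals $r^*(x,\pi_t)$. In the high zone it exceeds $r^*(x,\pi_t)$ by the moved vote times $1-r^*(x,a_0)$, which is at most $K\kappa\varepsilon$.

In a probe region it is at most $\bar r_A(\pi_t)+\kappa\gamma_A(a_0)+\kappa\varepsilon$. Since $\pi_t$ is constant on $A$, the term $\bar r_A(\pi_t)$ is the true value of $\pi_t$ on $A$. Now apply (4).

*Proof of (8).* Write $\Gamma=\mathrm{gap}(x,\pi_t)$. In the high zone, every arm with nonzero gain is played with probability at least $\kappa$, so
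$$\textstyle\sum_a|G|\le(1-r^*(x,\pi_t))/\kappa\le(\Gamma+\varepsilon)/\kappa.$$
In the direct zone, $\Gamma\ge\kappa(\max_ar^*-\varepsilon)$, so $\sum_a|G|\le K(\Gamma/\kappa+\varepsilon)$. In a probe region, $\sum_a|G|\le\varepsilon+K\,\mathbb E[\psi\mid A]$. Taking expectations gives (8). ∎

**Sampling the gains.** A step observes a context $x$, draws an arm $a$ uniformly, and gives Hedge the test $1[\pi_\theta(x)=a]$. Where $G(x,a)$ is $r^*$, $-(1-r^*)$ or $0$, the step pulls $a$ and sets $g$ to $r$, $-(1-r)$ or $0$ respectively.

Where $G(x,a)=-\gamma_A(a)$, the step defers on $x$ and runs a *probe*. Let $Q=1/(\kappa\rho)$, and draw $U$ uniformly from $\{1/Q,2/Q,\dots,1\}$. Pull each arm of $\mathcal A(x)$ on
$$m_U=\lceil\log(2KQ)/(\kappa U)^2\rceil$$
fresh contexts in $A$, and defer on all other contexts. Set $g=-1[\hat\gamma\ge U]$, where $\hat\gamma$ is the empirical version of $\gamma=\gamma_A(a)$.

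By Hoeffding's inequality, $|\hat\gamma-\gamma|\le2\kappa U$ except with probability $1/Q$. Therefore
$$\frac{\gamma}{1+2\kappa}-\frac2Q\le\Pr[g=-1]\le\frac{\gamma}{1-2\kappa}+\frac1Q .$$
Let $\tilde G(x,a)=\mathbb E[g\mid x,a]$. By (4), $\mathbb E\max_a|\tilde G-G|\le30\kappa M\rho$. Given $(x,a)$, the gain $g$ takes at most one nonzero value. So by (8), conditionally on the past,
$$\Pr[g_t\ne0]=\frac1K\,\mathbb E\sum_a|\tilde G|\le\frac{L(\pi_t)+10M\rho}{\kappa}.\tag{9}$$

**Loss.** Subtracting (7) from (6) and using the accuracy of the committee gives, conditionally on the past,
$$\mathbb E\big[g_t(q_t(\theta^*)-w_t(q_t))\big]\ge\frac{L(\pi_t)-2\delta-O(K\kappa M\rho)}K-\kappa^2\Pr[g_t\ne0].$$
Run $m=\lceil H/(\kappa^3\rho)\rceil$ steps, and return $\pi_t$ for a uniformly random $t$. Let $\bar L$ be its expected loss. Lemma A.3 and (9) give
$$\bar L\le2\delta+O(K\kappa M\rho)+K\kappa\rho+2K\kappa(\bar L+10M\rho).$$
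Since $\delta\le\rho$, our choice of $\kappa$ yields $\bar L\le2\delta+\eta\rho/2$. By Markov's inequality, the returned policy has loss at most $2\delta+\eta\rho$ with probability at least $\eta/6$.

**Resources.** By (9), the expected number of stored pairs is $O(mM\rho/\kappa)=\mathrm{poly}$.

Since $\mathbb EU^{-2}\le2Q$, we have $\mathbb E\,m_U=\mathrm{poly}/\rho$. A step selects region $A$ with probability $P(A)$, and then waits $1/P(A)$ rounds per pull in expectation. Its expected duration is therefore at most $1+N_\ell K\,\mathbb E\,m_U$. By (4), its expected cost is at most $1+7M\rho K\,\mathbb E\,m_U=\mathrm{poly}$. Over $m$ steps, the expected duration is $N_\ell\,\mathrm{poly}/\rho^2$ and the expected cost is $\mathrm{poly}/\rho$. The charts add $\mathrm{poly}/\rho$ rounds at no cost.

Storage, duration and cost each exceed $36/\eta$ times their bound with probability at most $\eta/36$. The events on which we conditioned have total probability at least $0.9$. The full version thus succeeds with probability at least $0.9(\eta/6-\eta/12)\ge\eta/20$. ∎

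## Appendix C: Promotion Proofs

**Proof of Theorem 1.** The algorithm stores one shadow, two policies and some counters, so its memory is poly.

*Concentration.* Let $I_t$ be $\mathrm{gap}(x_t,a_t)$ if a shadow chooses the arm in round $t$, and zero otherwise. Center each of the sequences $r_t$, $r_t+I_t$ and $\max_ar^*(x_t,a)$ by its conditional mean given the past. Apply Azuma's inequality with a union bound over intervals. With probability at least $1-1/(2T)$, for every $\tau$, each centered sum over at most $2\tau$ consecutive rounds has absolute value at most $\zeta\sqrt\tau$, where $\zeta=O(\sqrt{\log T})$.

Work on this event, and set $B=3\zeta+C_0$. Every score is then within $\zeta/\sqrt\tau$ of the policy's value.

*Useful trials are not aborted.* Fix an epoch with active policy $\pi_0$. Consider a trial whose shadow, if left to run, succeeds within $\tau$ rounds and returns $\pi$ with $V(\pi)\ge V(\pi_0)$. Throughout this trial, $\mathbb E[r_t+I_t\mid\text{past}]\ge V(\pi_0)$. Every prefix therefore satisfies
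$$\sum(\hat V-r_t)\le3\zeta\sqrt\tau+C_0/\rho\le B\sqrt\tau .$$
So $\pi$ is scored, and the next active policy has loss at most $L(\pi)+2\zeta/\sqrt\tau$. The same bound holds when $V(\pi)<V(\pi_0)$, because $\pi_0$ is also scored.

*The active policy is good.* Fix $\ell$ and suppose $\tau\ge C_\ell$. Let $\rho$ be the least power of two that is at least $\max\{\Delta_\ell+1/T,\sqrt{C_\ell/\tau}\}$. Since $\Delta_\ell\le1/2$, we have $\rho\le1$.

By Proposition 1, all repetitions for this $(\ell,\rho)$ fail with probability at most $(\Lambda T)^{-3}$. The same holds for the short version, with $C_0$ in place of $C_\ell$. A union bound over depths, epochs and versions contributes at most $1/(2T)$. Outside that event, the active policy of every epoch $\tau$ satisfies
$$L(\pi_0)\le(2+2\eta)\Delta_\ell+O\Big(\frac{\sqrt{C_\ell}+\zeta}{\sqrt\tau}\Big),\qquad L(\pi_0)\le\mathrm{poly}\cdot(\Delta_\ell+\tau^{-1/2}).\tag{10}$$
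These bounds are trivial when $\tau<2C_\ell$ and $\tau<2C_0$, respectively.

*Summation.* By the abort rule, the first $j$ rounds of any trial have regret at most $jL(\pi_0)+(B+3\zeta+1)\sqrt\tau$. The same bound holds for the first $j$ rounds of step 1. An epoch has poly many trials and at most $\mathrm{poly}\cdot\tau$ rounds, and only epochs with $\tau\le2T$ begin. Summing (10) over epochs gives (2), and gives (1) with $2\eta$ in place of $\eta$. Halving $\eta$ completes the proof. ∎

**Proof of Corollary 1.** Restart the algorithm on blocks of length $T_j=2^j$, for $j\ge2$, with $\eta=1/j$. Compute the codes exactly. Form the residuals after rounding contexts and centroids to multiples of $1/T_j$, so that $\beta=O(j)$.

For each fixed $\theta$, rounding changes the predictions by $O(1/T_j)$. The misspecification in block $j$ therefore has limit superior at most $\Delta_{\ell_{\max}}$. The failure probabilities are summable, so almost surely (1) holds on every prefix of all but finitely many blocks. Sum over blocks and divide by $t$. ∎

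## Appendix D: Lower Bound Proofs

Let $u$ be uniform on a finite set, and let $\chi_1,\dots,\chi_N$ be orthogonal functions of $u$ with $|\chi_w|\le1$. Under $P_0$, a label $y\in\{\pm1\}$ is uniform and independent of $u$. Under $P_w$, we have $\mathbb E[y\mid u]=\gamma\chi_w(u)$.

**Lemma D.1.** *Suppose $T\ge SN$ and $|\gamma|\le1/(2SN)$. Let an $S$-bit algorithm read $t\le T$ independent samples $(u,y)$. The total variation distance between the laws of its state under $P_0$ and $P_w$, averaged over $w$, is $O(|\gamma|\sqrt{ST/N})$.*

*Proof.* Split the samples into at most $2T/(SN)$ blocks of length at most $SN$. Fix a block and its starting state, and let $O$ be its final state. The likelihood ratio of the block is
$$\prod_i(1+\gamma y_i\chi_w(u_i))=1+\gamma Y_w+E_w,\qquad Y_w=\sum_iy_i\chi_w(u_i).$$
This ratio is at least $1/2$. The terms of $E_w$ are orthogonal under $P_0$, so $\mathbb E_0E_w^2\le(SN\gamma^2)^2\le\gamma^2$. Bounding relative entropy by the chi-square divergence gives
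$$\mathrm{KL}(P_0^O\,\|\,P_w^O)\le4\gamma^2\,\mathbb E_0\big(\mathbb E_0[Y_w\mid O]\big)^2+4\gamma^2.\tag{11}$$

For a unit vector $\alpha$, the variable $y\sum_w\alpha_w\chi_w(u)$ is centered, has variance at most 1, and is bounded by $\sqrt N$. Hence $\mathbb E_0\exp(\langle\alpha,Y\rangle/\sqrt N)\le(1+1/N)^{SN}\le e^S$. Jensen's inequality then gives, for each state $o$,
$$\big\|\mathbb E_0[Y\mid O=o]\big\|_2\le\sqrt N\Big(S+\log\frac1{P_0(o)}\Big).$$
There are at most $2^S$ states, so $\log(1/P_0(O))$ exceeds $S+z$ with probability at most $e^{-z}$. The average of (11) over $w$ is therefore $O(\gamma^2S^2)$.

In the chain rule over blocks, the starting states are weighted by $P_0$, which does not depend on $w$. The average total divergence is thus $O(\gamma^2ST/N)$. Pinsker's and Jensen's inequalities complete the proof. ∎

**Proof of Theorem 2.**

*Contexts.* Let $\mathbf e_1$ be the first coordinate vector. For the scalar class, use one-dimensional contexts and omit $\xi$ below. Take centroids $c_k^{(i)}=4q(4b)^{\ell-i}k\,\mathbf e_1$ for $0\le k<b$.

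Draw $u=(k,\xi)$ uniformly from $\{0,\dots,b-1\}^\ell\times\{0,\dots,q-1\}^d$. Draw a tag $\omega$ uniformly from $T^{-4}\{0,\dots,T^3-1\}$. The context is
$$x=\sum_ic^{(i)}_{k_i}+\xi+\omega\,\mathbf e_1 .$$
At each level, the remaining displacement along $\mathbf e_1$ is less than half the centroid spacing. Nearest-centroid encoding therefore returns $k$, and the last residual is $\xi+\omega\mathbf e_1$.

*Rewards.* Name the arms $a=\pm1$, and set $r^*(x,a)=(1+ah(x))/2$. We may generate the reward as $(1+ay)/2$, where $y\in\{\pm1\}$ has mean $h(x)$.

Let $m$ and $f$ be functions of $u$ with $|m|\le|f|\le F\le1$ and $f$ nowhere zero. Put
$$\varpi=\frac{|f|-m\,\mathrm{sgn}f}{1+|f|}.$$
Independently for each context $x$, set $h(x)=-\mathrm{sgn}f(u)$ with probability $\varpi(u)$, and $h(x)=f(u)$ otherwise. Then $h(x)$ has mean $m(u)$, and
$$\mathbb E|h|=\mathbb E[2\varpi+m\,\mathrm{sgn}f],\qquad\mathbb E|h-f|=\mathbb E[\varpi(1+|f|)]\le2F.\tag{12}$$

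Some tag repeats within $T$ rounds with probability at most $1/(2T)$. We may therefore treat $h(x_t)$ as freshly drawn in each round, changing the expected regret by at most $1/2$. Round $t$ then has expected regret $\frac12\mathbb E|h|-\frac12\mathbb E[a_tm(u_t)]$.

For each $f$ used below, the model class contains $(1+af)/2$ up to the effect of the tag. Thus $2\Delta_\ell\le\mathbb E_x|h-f|$, up to that effect. It suffices to prove each bound on average over the random instance.

*Part (a).* Take $q=1$, $m=0$ and $f=F=\eta/4$. The regret per round is $F/(1+F)\ge F-F^2$, and $2\,\mathbb E\Delta_\ell\le F$. The excess over $(2-\eta)\Delta_\ell$ is therefore at least $\eta F/2-F^2=\eta^2/16$ per round.

*Part (b).* For each of the $N$ indices $w=(w',w'')$ in the range of $u$, put
$$z_w(u)=q\sum_i(w'_ik_i\bmod b)+b\sum_jw''_j\xi_j,\qquad\chi_w=\cos\Big(\frac{2\pi z_w}{bq}-\frac\pi4\Big).$$
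Then $z_w\in\{0,\dots,Z-1\}$. The identity
$$2\cos(s-\tfrac\pi4)\cos(s'-\tfrac\pi4)=\cos(s-s')+\sin(s+s')$$
and the orthogonality of characters show that the $\chi_w$ are orthogonal, with $\mathbb E\chi_w^2=1/2$.

Let $z_0$ run over $-\frac12,\frac12,\dots,Z-\frac12$. Because $\chi_w$ is a function of $z_w$, the $Z$ increments of $\mathbb E[\chi_w\,\mathrm{sgn}(z_w-z_0)]$ have absolute values summing to $2\mathbb E|\chi_w|\ge1$. Some $z_0$ therefore makes this correlation at least $1/(2Z)$ in absolute value.

Set $\gamma=c_1Z^{-1}\sqrt{N/(ST)}$, where $c_1\le1/128$ is a small absolute constant. The hypothesis on $T$ gives $\gamma\le c_1/(SNZ^3)$. Draw $w$ and a sign $\varsigma$ uniformly, and put $m=\varsigma\gamma\chi_w$. Let $f=\pm2\gamma(z_w-z_0)$, with the sign chosen so that
$$\mathbb E[m\,\mathrm{sgn}f]\ge\gamma/(2Z).$$
Then $|m|\le|f|\le F:=2\gamma Z$. The function $f$ is additive in the codes and linear in $\xi$. Replacing $\xi$ by the last residual changes $f$ by at most $2\gamma Z/T$, which adds at most $1/2$ to our bound on $(2+\eta)\Delta_\ell T$.

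Under $P_0$, the expectation of $\varsigma a_t\chi_w(u_t)$ vanishes after averaging over $\varsigma$. The arm $a_t$ depends only on the state, the fresh context and fresh randomness. For small enough $c_1$, Lemma D.1 therefore gives $\frac12\mathbb E[a_tm(u_t)]\le\gamma/(16Z)$.

By (12), the excess regret over $(2+\eta)\cdot\frac12\mathbb E|h-f|$ in each round is at least
$$\frac{\gamma}{4Z}-\frac{\gamma}{16Z}-2F^2-\eta F\ge\frac\gamma{16Z},$$
since $2F^2=8\gamma^2Z^2$ and $\eta F=2\eta\gamma Z$ are each at most $\gamma/(16Z)$. Summing over the $T$ rounds proves the claim with $c_0=c_1/16$. ∎
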